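# The Minimax Rate of Hybrid Decision-Making under Policy Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax sub-optimality in stochastic contextual bandits for a learner with $n$ offline samples and $m$ online rounds. The result holds for every policy transfer exponent and factor. For classes of bounded pseudo-dimension it is also sharp in the dimension and the number of actions, and for a fixed number of actions it extends to nonparametric classes. The rate contains a term that is the *product* of an offline error and an online error. Consequently, two data sources that each allow error $n^{-1/2}$ can together allow $n^{-3/4}$, and no better. We identify exactly when such a gain occurs. The matching algorithms do not know the transfer coefficients.

## 1 Introduction

A decision-maker often starts with a large log of past decisions and a small budget for new experiments. The log may say little about the actions that matter, while experiments can be aimed at those actions but are few.

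Nguyen-Tang and Arora (2024), henceforth NA, measure the quality of a log by a *policy transfer coefficient* $(\rho,C)$. For $K$ actions, pseudo-dimension $d$ per action, and $\rho\ge1$, they give the lower and upper bounds

$$
\min\Big\{\Big(\frac{Cd}{n}\Big)^{\frac1{2\rho}},\sqrt{\frac dm}\Big\}
\qquad\text{and}\qquad
\frac1{\sqrt m}+\min\Big\{\Big(\frac{CKd}{n}\Big)^{\frac1{2\rho}},K\sqrt{\frac dm}\Big\}.
$$

They conclude that, in the worst case, combining the two sources is no better than using the better one. They leave open whether adapting to $(\rho,C)$ must cost $1/\sqrt m$, the dependence on $K$, the fast transfer regime $\rho<1$, and lower bounds for nonparametric classes. These gaps lead to one question: *what is the smallest error attainable from both sources, and when is it smaller than the error attainable from either?*

Our contributions are as follows.

- We prove a lower bound for all $n,m,K,d,\rho,C$. It shows that both factors of $K$ in NA's upper bound are necessary. It also contains a new term, of order $Kd/\sqrt{nm}$ when $Kd\le m\le n$.
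- We match this bound with an algorithm that does not know $(\rho,C)$. Adaptation therefore costs at most logarithmic factors for every online budget, which answers NA's second open question.
- For fixed $K$, we determine the rate for classes with entropy exponent $p$. With offline data alone and $\rho\ge1$, it is $n^{-1/(\rho(p+2))}$, faster than NA's $n^{-1/(2\rho(p+1))}$. This answers their first open question for the classes they consider.
- For fixed problem parameters, we show that mixing the sources gives a polynomial gain **if and only if** $p<2$ and $\rho<2/(2+p)$. The parametric case is $p=0$.

Section 2 gives the setup and Section 3 explains the rate. Sections 4 and 5 give the lower and upper bounds. Section 6 treats nonparametric classes, and Section 7 concludes. Proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Stochastic contextual bandits

Contexts are drawn i.i.d. from an unknown law $P$ on $\mathcal X$. There are $K=|\mathcal A|\ge2$ actions. Rewards lie in $[0,1]$ and have conditional mean $f^*(x,a)$. For a policy $\pi$, write $f(x,\pi)=\mathbb E_{a\sim\pi(\cdot|x)}f(x,a)$. Its value is $V^\pi=Pf^*(\cdot,\pi)$, and $\mathrm{SubOpt}^\pi(\hat\pi)=V^\pi-V^{\hat\pi}$.

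### 2.2 Offline and online data

The learner receives $n\ge0$ i.i.d. context–action–reward triples collected by an unknown behavior policy $\mu$. It may then interact adaptively for at most $m\ge0$ rounds before returning a policy $\hat\pi$.

### 2.3 Function approximation

The learner knows a class $\mathcal F\subseteq[0,1]^{\mathcal X\times\mathcal A}$. Points $x_1,\dots,x_k$ are *$u$-shattered* by a class $\mathcal H$ if there are thresholds $t_i$ such that, for every $\sigma\in\{\pm1\}^k$, some $h\in\mathcal H$ has $\sigma_i(h(x_i)-t_i)\ge u$ for all $i$. The largest such $k$ is $\mathrm{fat}_u(\mathcal H)$.

**Assumption 2.1.** We have $f^*\in\mathcal F$. For a known integer $d\ge1$ and a known $p\ge0$,
$$\mathrm{fat}_u(\mathcal F(\cdot,a))\le d\,u^{-p}\qquad\text{for all }a\in\mathcal A,\ u\in(0,1].$$

For $p=0$, this is NA's assumption that each $\mathcal F(\cdot,a)$ has pseudo-dimension at most $d$. For $p>0$, it follows from their uniform $L_1$ entropy condition $\log N_1(\mathcal F(\cdot,a),u,\cdot)\le u^{-p}$, with $d$ depending only on $p$ (Anthony and Bartlett, 1999, Chapters 11–12). We take $p=0$ until Section 6.

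**Notation.** Let $D=Kd$ and $\|g\|_\nu^2=\mathbb E_{x\sim P,a\sim\nu(\cdot|x)}\,g(x,a)^2$. The relations $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\rho$. In the results of Section 6, the constants may also depend on $p$ and $K$. The symbols $\widetilde O,\widetilde\Theta$ further hide powers of $\log(e+n+m)$. We make the usual measurability assumptions on suprema and selections.

## 3 Hybrid Decision-Making as Two Estimation Problems

**Definition 3.1 (NA).** A pair $\rho>0$, $C\ge0$ is a policy transfer coefficient from $\mu$ to $\pi$ if
$$
|P(f^*-f)(\cdot,\pi)|^{2\rho}\le C\,\|f-f^*\|_\mu^2\qquad\text{for all }f\in\mathcal F. \tag{1}
$$

Let $\mathcal B$ be the set of $K$-action instances, each with a comparator $\pi$, that satisfy Assumption 2.1 and (1). The minimax risk is
$$\mathfrak R(n,m)=\inf_{\text{learners}}\ \sup_{\mathcal B}\ \mathbb E\,\mathrm{SubOpt}^\pi(\hat\pi).$$

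Fast transfer occurs in simple models.

**Example 3.2.** Let $x$ be uniform on the unit sphere, $a\in\{\pm1\}$, and $f_\theta(x,a)=(1+a\langle\theta,x\rangle)/2$ with $\|\theta\|=1$. For the optimal policy $\pi^*$, the quantity $P(f^*-f_\theta)(\cdot,\pi^*)$ is proportional to $1-\langle\theta,\theta^*\rangle=\|\theta-\theta^*\|^2/2$. So (1) holds with $\rho=1/2$ for every $\mu$.

We will show that $\mathfrak R(n,m)=\widetilde\Theta(\Phi(n,m))$, where

$$
\boxed{\ \Phi(n,m)=\min\left\{\Big(\frac{CD}{D+n+m/K}\Big)^{\frac1{2\rho}},\ \sqrt{\frac{D}{D+m/K}}\right\}+\frac{D}{\sqrt{(D+m)(D+n+m)}}\ }
$$

The first term is the cost of estimating *rewards*, either through (1) or by direct exploration. The second is the cost of estimating the *context law*.

Condition (1) says that certain errors cancel when averaged under $P$. The learner can only average over its sample, where cancellation is imperfect by a relative amount $\sqrt{D/(n+m)}$. Online rewards shrink the errors being averaged to size $\sqrt{D/m}$, and the two factors multiply.

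| Regime | Offline only | Online only | Both |
|---|---|---|---|
| $\rho\ge1$ | $n^{-1/(2\rho)}$ | $m^{-1/2}$ | $\min\{n^{-1/(2\rho)},m^{-1/2}\}$ |
| $\rho<1$ | $n^{-1/2}$ | $m^{-1/(2\rho)}+m^{-1}$ | $n^{-1/(2\rho)}+(nm)^{-1/2}$ |

*Table 1. Minimax rates up to logarithms, for fixed $K$, $d$, $C>0$ and $1\le m\le n$.*

For $\rho=1/2$ and $m=\sqrt n$, each source alone gives $n^{-1/2}$, and together they give $n^{-3/4}$.

## 4 Lower Bounds

**Theorem 4.1.** *For all $n,m\ge0$, $K\ge2$, $d\ge1$, $\rho>0$ and $C\ge0$,*
$$\mathfrak R(n,m)\gtrsim\Phi(n,m).$$
*This holds even when the comparator must be the optimal policy.*

For the product term, we build instances in which every candidate function gives the optimal policy exactly its true value. Then (1) holds with $C=0$, and hence for every $(\rho,C)$. A wrong candidate undervalues the optimal action at one context. It makes up the difference through two much larger errors, of opposite signs, at two contexts whose probabilities differ slightly. The learner must either detect the difference in probabilities or detect the large errors online. The action gap is the product of these two quantities.

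For the dependence on $K$, we use about $Kd$ contexts and let each action be optimal at only $d$ of them. This keeps the pseudo-dimension at $d$. The construction of Agarwal et al. (2012) chooses the optimal actions independently and gives only $\sqrt{Kd/m}$ in this parametrization. Our optimal actions are dependent, so we reduce the problem to a search with yes/no queries and count transcripts. The proof is in Appendix A.

## 5 Upper Bounds

The learner has two stages. The first uses half of the log, and half of the online budget with uniform actions, to form two regression confidence sets. It intersects them and takes a finite net $\mathcal G$ of the intersection. Adapting to transfer exponents by imposing both constraints is an idea of Hanneke and Kpotufe (2019). The second stage runs Algorithm 1 on the remaining data.

> **Algorithm 1: Interleaved pessimistic weights**
>
> **Input:** a finite class $\mathcal G$, a number of iterations $T$, a probability $q$, and a rate $\lambda$. Let $w_1$ be uniform on $\mathcal G$.
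>
> For $t=1,\dots,T$:
>
> 1. Let $\pi_t(x)\in\arg\max_a\sum_g w_t(g)\,g(x,a)$. Draw $b_t\sim\mathrm{Ber}(q)$.
> 2. If $b_t=1$, use an online round: observe $x_t$, play $a_t=\pi_t(x_t)$, and observe the reward $y_t$.
> 3. If $b_t=0$, let $x_t$ be the next unused offline context and set $a_t=\pi_t(x_t)$. No reward is used.
> 4. Set $w_{t+1}(g)\propto w_t(g)\exp\{-\lambda g(x_t,a_t)-b_t(g(x_t,a_t)-y_t)^2\}$.
>
> **Output:** the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

Weights that combine a squared loss with a value term appear in Feel-Good Thompson sampling (Zhang, 2022) and, with the pessimistic sign, in Nguyen-Tang and Arora (2023). Random requests for feedback come from label-efficient prediction (Cesa-Bianchi et al., 2005). Here the rare reward observations cancel the variance of the frequent context-only updates.

**Proposition 5.1.** *Let $0<\lambda\le1/2$ and $0\le q\le4\lambda^2$, and put $\varepsilon_{\mathcal G}=\min_{g\in\mathcal G}P\max_a|g-f^*|$. With unlimited supplies of both kinds of data, Algorithm 1 satisfies, for every $\pi$,*
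$$
\mathbb E\,\mathrm{SubOpt}^\pi(\hat\pi)\le\max_{g\in\mathcal G}P(f^*-g)(\cdot,\pi)+\frac{\log|\mathcal G|}{\lambda T}+\Big(\lambda-\frac q{4\lambda}\Big)+3\varepsilon_{\mathcal G}.
$$

The choice $\lambda=\sqrt q/2$ removes the third term. With $T\asymp n$ and $q\asymp m/n$, the second term is of order $\log|\mathcal G|/\sqrt{nm}$.

**Theorem 5.2.** *There is a learner, not depending on $(\rho,C)$, with the following guarantee. For every comparator $\pi$ and every pair $(\rho,C)$ satisfying (1),*
$$\mathbb E\,\mathrm{SubOpt}^\pi(\hat\pi)=\widetilde O(\Phi(n,m)).$$

**Remark 5.3 (Difficult transfer).** For $\rho\ge1$ and $C\ge1$, the product term is dominated, and
$$\mathfrak R(n,m)=\widetilde\Theta\Big(\min\big\{1,\ (CKd/n)^{1/(2\rho)},\ K\sqrt{d/m}\big\}\Big).$$
Thus the term $1/\sqrt m$ can be deleted from NA's upper bound, and no further improvement is possible beyond logarithms.

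**Remark 5.4 (No covering of policies).** We do not use NA's upper bounds. Their rates rely on a covering estimate for $\{f(\cdot,\pi)\}$ over all policies (their Lemma F.5), which fails as stated. A single $f$ with $f(x,1)=1$ and $f(x,2)=0$ already generates every $[0,1]$-valued function. Our proofs never cover a policy class.

### 5.1 Related works for the hybrid setting

Xie et al. (2021) show that the better single source is minimax optimal for tabular policy finetuning. Li et al. (2023), Wagenmaker and Pacchiano (2023), and Tan et al. (2024) obtain gains when the log covers part of the problem and exploration covers the rest. Huang et al. (2025) obtain rates of the form $(n/C+m)^{-1/2}$ for a concentrability-type coefficient $C$. Recent work treats linear mixture MDPs (Zhang and Sinclair, 2026) and linear bandits (Chandak et al., 2026). The gain found here has a different cause, the estimation of the context law, and it changes the exponent of the worst-case rate.

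## 6 Hybrid Decision-Making with Nonparametric Classes

We now allow any $p\ge0$ and fix $K$. Let $r_N=(d/(d+N))^{1/(2+p)}$ be the regression rate with $N$ samples, and define

$$
\Psi(n,m)=\min\big\{(Cr_{n+m}^2)^{\frac1{2\rho}},\ r_m\big\}+\kappa(n,m),
\qquad
\kappa(n,m)=\begin{cases}r_m^2\sqrt{\dfrac{d+m}{d+n+m}},&p\le2,\\[2ex]\Big(\dfrac d{d+n+m}\Big)^{1/p},&p\ge2.\end{cases}
$$

### 6.1 Lower bounds

**Theorem 6.1.** *For all parameter values, $\mathfrak R(n,m)\gtrsim\Psi(n,m)$. The hard instances have optimal comparators and also satisfy $\log N_1(\mathcal F(\cdot,a),u,\cdot)\le du^{-p}$.*

A direct extension of NA's construction gives only $n^{-1/(2\rho+p)}$, which is too small when $\rho>1$ and $p>0$. The difficulty is that few bits can vary at the scale of the action gap, so they tend to be easy to estimate. We hide these bits inside a much longer word, written at a smaller amplitude, using the coset codes of Ozarow and Wyner (1984).

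### 6.2 Upper bounds

**Theorem 6.2.** *There is a learner, not depending on $(\rho,C)$, such that $\mathbb E\,\mathrm{SubOpt}^\pi(\hat\pi)=\widetilde O(\Psi(n,m))$ whenever (1) holds.*

The second stage now adds the test context to the sample before solving a pessimistic problem. The analysis uses the leave-one-out argument familiar from Haussler et al. (1994).

**Corollary 6.3 (When mixing helps).** *Fix $K,d,p,\rho$ and $C>0$, and let*
$$\Gamma(n,m)=\frac{\min\{\mathfrak R(n,0),\mathfrak R(0,m)\}}{\mathfrak R(n,m)}.$$
*If $p<2$ and $\rho<2/(2+p)$, then $\Gamma(n,\lfloor n^a\rfloor)$ grows polynomially in $n$ for every $a\in(0,1)$. Otherwise $\Gamma(n,m)=\widetilde O(1)$ for all $n,m$.*

## 7 Discussion

NA's conclusion that one source suffices is correct for parametric classes exactly when $\rho\ge1$. Below that threshold, the two errors multiply, and Theorem 4.1 limits the resulting gain.

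Three questions remain. First, we have not determined the dependence on $K$ when $p>0$, nor the logarithmic factors. Second, our learners enumerate nets, and we do not know whether a regression oracle suffices for the product rate. Third, our results concern contextual bandits, and we do not know the corresponding rate for MDPs.

## References

- Agarwal, A., Dudík, M., Kale, S., Langford, J., and Schapire, R. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.
- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Chandak, K., Kitamura, T., and Tan, X. Offline-to-online learning in linear bandits. arXiv:2606.04305, 2026.
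- Hanneke, S. and Kpotufe, S. On the value of target data in transfer learning. *NeurIPS*, 2019.
- Haussler, D., Littlestone, N., and Warmuth, M. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comput.*, 1994.
- Huang, R., Li, D., Shi, C., Shen, C., and Yang, J. Augmenting online RL with offline data is all you need: A unified hybrid RL algorithm design and analysis. 2025.
- Li, G., Zhan, W., Lee, J., Chi, Y., and Chen, Y. Reward-agnostic fine-tuning: Provable statistical benefits of hybrid reinforcement learning. *NeurIPS*, 2023.
- Nguyen-Tang, T. and Arora, R. On sample-efficient offline reinforcement learning: Data diversity, posterior sampling, and beyond. *NeurIPS*, 2023.
- Nguyen-Tang, T. and Arora, R. On the statistical complexity of offline decision-making. *ICML*, 2024. arXiv:2501.06339.
- Ozarow, L. and Wyner, A. Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 1984.
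- Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- Tan, K., Fan, W., and Wei, Y. Hybrid reinforcement learning breaks sample size barriers in linear MDPs. *NeurIPS*, 2024.
- Wagenmaker, A. and Pacchiano, A. Leveraging offline data in online reinforcement learning. *ICML*, 2023.
- Xie, T., Jiang, N., Wang, H., Xiong, C., and Bai, Y. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*, 2021.
- Zhang, T. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.
- Zhang, Z. and Sinclair, S. Offline-online reinforcement learning for linear mixture MDPs. arXiv:2604.11994, 2026.

## Appendix A. Proofs of Section 4

All rewards in this appendix are Bernoulli, and unspecified means are zero. The comparator is always the optimal policy. Propositions A.1 and A.3 allow any $p\ge0$. Set $\tau=10^{-5}$ and $\alpha=1/40$.

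### A.1 The product term

**Proposition A.1.** *Let $k\ge1$ be an integer, and let*
$$M=k\lfloor K/2\rfloor,\qquad \beta=\tfrac18\sqrt{\tfrac M{M+n+m}},\qquad 0<A\le\tfrac18\sqrt{\tfrac M{M+m}}.$$
*If $k\le dA^{-p}$, then $\mathfrak R(n,m)\ge A\beta/3$ for every $(\rho,C)$.*

*Proof.* **Construction of hard instances.** Form $\lfloor K/2\rfloor$ disjoint pairs of actions. Create $M$ blocks and assign each pair to $k$ of them. Block $i$ has the action pair $(a_i^+,a_i^-)$ and three contexts $x_i,z_i^+,z_i^-$. For $\theta\in\{\pm1\}^M$, set
$$P_\theta(x_i)=\frac1{3M},\qquad P_\theta(z_i^\pm)=\frac{1\mp\beta\theta_i}{3M},$$
$$f_\theta(x_i,a_i^\pm)=\tfrac12\pm2A\beta\theta_i,\qquad f_\theta(z_i^\pm,a_i^+)=\tfrac12\pm A\theta_i.$$
Let $\mathcal F=\{f_\theta\}$. The behavior policy plays $a_i^-$ throughout block $i$. The optimal policy $\pi_\theta$ plays $a_i^+$ at $z_i^\pm$, and the action with sign $\theta_i$ at $x_i$.

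**Verification.** Each $\mathcal F(\cdot,a)$ has at most $2^k$ members, all within uniform distance $A$ of one function. Its $u$-fat-shattering dimension is therefore at most $k$ for $u\le A$, and zero otherwise. This gives Assumption 2.1. For all $\theta,\theta'$,
$$
P_\theta f_{\theta'}(\cdot,\pi_\theta)=\frac12+\frac1{3M}\sum_i\big[(1-\beta\theta_i)A\theta_i'-(1+\beta\theta_i)A\theta_i'+2A\beta\theta_i\theta_i'\big]=\frac12 .
$$
So the left side of (1) is zero.

**Reduction to testing.** For $|u|\le1/8$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12+u)\,\|\,\mathrm{Ber}(\frac12-u))\le11u^2$. Flip one coordinate of $\theta$ and apply the chain rule for KL divergence. Each context contributes at most $2\beta^2/M$. Each offline reward contributes at most $11(2A\beta)^2/(3M)\le\beta^2/M$. Each online reward contributes at most $11A^2/M$, whatever the learner plays. The total is at most
$$\frac{3(n+m)\beta^2+11mA^2}{M}\le\frac{14}{64}.$$
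By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniform $\theta$, an action drawn from $\hat\pi(\cdot|x_i)$ is therefore wrong with probability at least $1/4$. A wrong action loses at least $4A\beta$, and the contexts $x_i$ have total mass $1/3$. ∎

### A.2 Simulating rewards by queries

**Lemma A.2.** *Let $\sigma\in\{0,1\}^J$ and $0<\epsilon\le1/4$. Suppose arm $j$ has mean $\frac12+\epsilon\sigma_j$. Any $N$ adaptive pulls can be simulated exactly, using a random seed independent of $\sigma$ and reading at most $2\tau J+N\epsilon^2/\tau^2$ bits of $\sigma$ in expectation.*

*Proof.* Let $k_0=\lfloor\tau^2/\epsilon^2\rfloor$. Independently for each arm, draw two i.i.d. reward sequences, with means $\frac12$ and $\frac12+\epsilon$. Couple their first $k_0$ entries maximally. The KL divergence per entry is at most $4\epsilon^2$, so the two prefixes differ with probability at most $2\tau$.

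Answer the pulls of arm $j$ from the sequence indexed by $\sigma_j$. This requires reading $\sigma_j$ only if the prefixes differ or the arm is pulled more than $k_0$ times. At most $N\epsilon^2/\tau^2$ arms are pulled that often. ∎

### A.3 The transfer term with two actions

**Proposition A.3.** $\mathfrak R(n,m)\gtrsim\min\{(Cr_{n+m}^2)^{1/(2\rho)},r_m\}$.

*Proof.* We may assume $C>0$.

**Construction of hard instances.** Let $M_1=\lfloor dr_m^{-p}\rfloor$, $M=\lfloor dr_{n+m}^{-p}\rfloor$ and $k=\lceil\alpha M_1\rceil$. Since $dr_N^{-p}=(d+N)r_N^2$,
$$mr_m^2\le2k/\alpha,\qquad(n+m)r_{n+m}^2\le2M. \tag{2}$$
Set $\gamma=\tau^2r_{n+m}$ and $\epsilon=\min\{\tau^2r_m,(C\alpha\gamma^2/2)^{1/(2\rho)}\}$.

Take the binary matrices $G_1,G_2$ of Lemma D.4. Draw binary vectors $\theta,\zeta$ independently and uniformly, and let $\omega=G_1\theta+G_2\zeta$ over $\mathbb F_2$. Contexts $x_1,\dots,x_k$ share mass $1/2$ equally, as do contexts $z_1,\dots,z_M$. Put
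$$f_\omega(x_i,0)=\tfrac12+\tfrac\epsilon2,\quad f_\omega(x_i,1)=\tfrac12+\epsilon\theta_i,\quad f_\omega(z_j,0)=1,\quad f_\omega(z_j,1)=\tfrac12+\gamma\omega_j.$$
This is well defined because $\omega$ determines $\theta$. Let $\mathcal F=\{f_\omega\}$. The behavior policy plays $0$ at each $x_i$ and $1$ at each $z_j$. The optimal policy plays $\theta_i$ at $x_i$ and $0$ at $z_j$.

**Verification.** For $u\le r_{n+m}$, the fat-shattering dimension is at most $\log_2|\mathcal F|\le M\le du^{-p}$. For $r_{n+m}<u\le r_m$, only the contexts $x_i$ can be shattered, and $k\le M_1\le du^{-p}$. For larger $u$, the dimension is zero.

A candidate with the true $\theta$ makes the left side of (1) zero. Any other candidate has value error at most $\epsilon$. Its word differs from $\omega$ in at least $\alpha M$ places, so $\|f-f^*\|_\mu^2\ge\alpha\gamma^2/2$. Thus (1) holds.

**Reduction to queries.** Apply Lemma A.2 to $\theta$ with at most $m$ pulls, and to $\omega$ with at most $n+m$ pulls. By (2), the expected numbers of bits read are at most $(2\tau+2\tau^2/\alpha)k$ and $(2\tau+2\tau^2)M$.

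Stop the simulation, with an arbitrary output, just before it would have read at least $k/2$ bits of $\theta$ or at least $\alpha M$ bits of $\omega$. By Markov's inequality, it stops early with probability at most $1/8$.

In the stopped simulation, the bits read from $\omega$ are independent fair coins given $\theta$, by Lemma D.4. The unread bits of $\theta$ are therefore uniform given the seed and all answers. So the output errs on an expected fraction at least $1/4$ of the contexts $x_i$. For the original learner, this fraction is at least $1/8$. Each error costs at least $\epsilon/2$, so the risk is at least $\epsilon/32$. ∎

### A.4 The transfer term with many actions

**Proposition A.4.** *If $p=0$ and $K>10^5$, then $\mathfrak R(n,m)$ is at least a constant times the first term of $\Phi(n,m)$.*

*Proof.* Again assume $C>0$.

**Construction of hard instances.** Let $Q=K-1$, $M=Qd$ and $s=\lceil M/4\rceil$. Consider the words in $[Q]^M$ that use each symbol exactly $d$ times. A uniform such word takes prescribed values on $s$ prescribed coordinates with probability at most $(d/(M-s+1))^s\le(2/Q)^s$. Also $\binom Ms\le(4e)^s$. Greedy selection therefore gives a set $\Theta$ of these words, any two agreeing in fewer than $s$ coordinates, with
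$$|\Theta|\ge(Q/(8e))^s.$$
Set
$$\chi=\frac{\tau M}{M+n+m/Q},\qquad\epsilon=\min\Big\{\tau^2\sqrt{\tfrac M{M+m/Q}},\ (C\chi/6)^{1/(2\rho)}\Big\}.$$
For $i\in[M]$, context $x_i$ has mass $(1-\chi)/M$ and context $z_i$ has mass $\chi/M$. The actions are $\{0\}\cup[Q]$. For $\theta\in\Theta$, let
$$f_\theta(x_i,a)=\tfrac12+\epsilon\mathbf 1\{a=\theta_i\},\qquad f_\theta(z_i,a)=\mathbf 1\{a=0\}+\tfrac12\mathbf 1\{a=\theta_i\}.$$
Let $\mathcal F=\{f_\theta\}$. The behavior policy plays $0$ at $x_i$ and $\theta_i$ at $z_i$. The optimal policy does the reverse.

**Verification.** The class $\mathcal F(\cdot,0)$ is a singleton. For $a\ne0$, the values at $x_i$ and $z_i$ are high together, exactly when $\theta_i=a$. A shattered set thus contains at most one context per index. Realizing the all-high pattern shows that it has at most $d$ points.

Distinct words disagree in at least $3M/4$ coordinates. So every wrong candidate has $\|f-f^*\|_\mu^2\ge\chi/6$, while its value error is at most $\epsilon$. This proves (1).

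**Reduction to queries.** Draw $\theta$ uniformly from $\Theta$. Simulate the data using queries "is $\theta_i=a$?", never repeating a query. An offline sample at $z_i$ needs at most $Q$ queries, and one at $x_i$ needs none. An online round at $z_i$ needs at most one. Online rounds at the contexts $x_i$ are handled by Lemma A.2. The expected total is at most
$$n\chi Q+m\chi+2\tau QM+m\epsilon^2/\tau^2\le5\tau QM.$$
Finally, draw $\hat a_i\sim\hat\pi(\cdot|x_i)$ for each $i$ and query whether it equals $\theta_i$. Since $Q\ge1/\tau$, with probability at least $3/4$ there are at most $J=\lfloor21\tau QM\rfloor$ queries in all.

Fix the seed, including the learner's randomness. The positions of the first $s$ positive answers determine the whole transcript up to that point. They therefore determine $s$ coordinates of $\theta$, and hence $\theta$ itself. The probability of obtaining $s$ positive answers within $J$ queries is thus at most
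$$\binom Js\Big/|\Theta|\le(672e^2\tau)^s\le\tfrac14.$$
With probability at least $1/2$, fewer than $s$ of the actions $\hat a_i$ are correct. The risk is at least $\frac12\cdot\frac34(1-\chi)\epsilon\ge\epsilon/4$. Since $M\asymp D$ and $Q\asymp K$, the claim follows. ∎

**Proof of Theorem 4.1.** Proposition A.1, with $k=d$ and the largest allowed $A$, gives the second term of $\Phi$. Proposition A.4 gives the first term when $K>10^5$, and Proposition A.3 gives it when $K\le10^5$. The larger term is at least half the sum. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Proposition 5.1

Write $\Delta=(g-f^*)(x_t,a_t)$ and $\xi_t=y_t-f^*(x_t,a_t)$, and define
$$X_t(g)=\lambda\Delta+b_t(\Delta^2-2\Delta\xi_t),\qquad W_t=\frac1{|\mathcal G|}\sum_g e^{-\sum_{j<t}X_j(g)}.$$
The loss in the update differs from $X_t(g)$ by a term that does not depend on $g$. Hence $W_{t+1}/W_t=\sum_gw_t(g)e^{-X_t(g)}$.

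Given the past, $x_t$ has law $P$ and is independent of $b_t$. Given also $x_t$ and $b_t=1$, Hoeffding's lemma gives
$$\mathbb E\,e^{-\Delta^2+2\Delta\xi_t}\le e^{-\Delta^2/2}\le1-\Delta^2/4.$$
Average over $b_t$, and use $e^{-u-u^2}\le1-u$ for $|u|\le1/2$:
$$
\mathbb E[e^{-X_t(g)}\mid\text{past},x_t]\le e^{-\lambda\Delta-q\Delta^2/4}\le(1-\lambda\Delta)\,e^{\lambda^2-q/4}. \tag{3}
$$

Let $\bar g_t=\sum_gw_t(g)g$ and $E_\pi=\max_gP(f^*-g)(\cdot,\pi)$. Since $\pi_t$ is greedy for $\bar g_t$,
$$P\bar g_t(\cdot,\pi_t)\ge P\bar g_t(\cdot,\pi)\ge V^\pi-E_\pi.$$
Average (3) over $g\sim w_t$ and $x_t\sim P$. Jensen's inequality then gives
$$\mathbb E[\log(W_{t+1}/W_t)\mid\text{past}]\le\lambda^2-q/4-\lambda(V^\pi-V^{\pi_t}-E_\pi). \tag{4}$$

Let $g^*$ attain $\varepsilon_{\mathcal G}$. Because $q\le2\lambda$, we have $\mathbb EX_t(g^*)\le(\lambda+q)\varepsilon_{\mathcal G}\le3\lambda\varepsilon_{\mathcal G}$. So
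$$\mathbb E\log W_{T+1}\ge-\log|\mathcal G|-3\lambda T\varepsilon_{\mathcal G}.$$
Sum (4), use $W_1=1$, and divide by $\lambda T$. ∎

### B.2 The first stage

This subsection allows any $p\ge0$. For a sufficiently large constant $c_p$, let
$$\delta=\frac1{n+m+2},\qquad\Lambda=c_pD\log^2(e+n+m),\qquad\bar r_N=\Big(\frac\Lambda{\Lambda+N}\Big)^{\frac1{2+p}}.$$
Both $\Phi$ and $\Psi$ are at least $\delta$, so events of probability $O(\delta)$ can be ignored. Both upper bounds are trivial if $n+m\le16\Lambda$, so assume otherwise.

Apply Lemma D.3 to $\lfloor n/2\rfloor$ offline samples, and to $\lfloor m/2\rfloor$ online rounds with uniform actions. Let $\mathcal V$ be the intersection of the two confidence sets. If it is empty, return any policy.

For every policy $\nu$, we have $\|\cdot\|_\nu^2\le K\|\cdot\|_{\rm unif}^2$. So, with probability at least $1-4\delta$, we have $f^*\in\mathcal V$, and every $f\in\mathcal V$ and every policy $\pi$ satisfy
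$$\|f-f^*\|_\mu^2\lesssim\min\{\bar r_n^2,K\bar r_m^2\},\qquad\|f-f^*\|_\pi^2\lesssim\min\{1,K\bar r_m^2\}. \tag{5}$$
By (1) and Jensen's inequality,
$$\sup_{f\in\mathcal V}|P(f^*-f)(\cdot,\pi)|\lesssim\min\Big\{\big(C\min\{\bar r_n^2,K\bar r_m^2\}\big)^{\frac1{2\rho}},\ \sqrt K\,\bar r_m,\ 1\Big\}. \tag{6}$$
Up to logarithms, the right side is at most the first term of $\Phi$ when $p=0$, and the first term of $\Psi$ when $K$ is fixed.

There remain $n'=\lceil n/2\rceil$ offline samples and $m'=\lceil m/2\rceil$ online rounds.

### B.3 Proof of Theorem 5.2

Let $\mathcal G\subseteq\mathcal V$ be a $\delta$-net on the first-stage contexts, as in Lemma D.1. Then $\log|\mathcal G|\le\Lambda$.

Apply Lemma D.2 on those contexts to the fixed class $\{(\max_a|f-f^*|)^{1/2}:f\in\mathcal F\}$. Its hypothesis holds because a $\delta$-net of $\mathcal F$ gives a $\sqrt\delta$-net of this class, and $\sqrt\delta\le\bar r_N$. Taking the member of $\mathcal G$ closest to $f^*$ shows that, with probability $1-O(\delta)$,
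$$\varepsilon_{\mathcal G}\lesssim\Lambda/(n+m).$$

Condition on the first stage. Run Algorithm 1 with $T=\max\{n',m'\}\ge4\Lambda$ and the following parameters.

- If $m'\ge n'$, take $q=1$ and $\lambda=1/2$.
- If $\Lambda\le m'<n'$, take $q=m'/(2n')$ and $\lambda=\sqrt q/2$.
- If $m'<\Lambda$, take $q=0$ and $\lambda=\sqrt{\Lambda/T}$.

The offline supply never runs out. The online supply can run out only in the second case, with probability at most $e^{-m'/6}\le\delta$ by the Chernoff bound. If it does, return any policy.

In all three cases, the last three terms of Proposition 5.1 sum to $O\big(\Lambda/\sqrt{(\Lambda+m)(n+m)}\big)$. The first term is bounded by (6). ∎

## Appendix C. Proofs of Section 6

### C.1 Proof of Theorem 6.1

Proposition A.3 gives the first term of $\Psi$. For the second, let $s=r_m$ if $p\le2$, and $s=(d/(d+n+m))^{1/p}$ if $p>2$. Apply Proposition A.1 with
$$k=\lfloor ds^{-p}\rfloor,\qquad A=\tfrac18\min\{s,\sqrt{M/(M+m)}\}.$$
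If $p\le2$, then $M\ge(d+m)s^2/2$, so $A\gtrsim s$ and $\beta\gtrsim s\sqrt{(d+m)/(d+n+m)}$. If $p>2$, then $M\ge(d+n+m)/2$, so $A\gtrsim s$ and $\beta\gtrsim1$. In both cases $A\beta\gtrsim\kappa(n,m)$.

For the entropy claim, consider the ranges of $u$ used in the two verifications. The classes of Proposition A.1 have uniform $u$-covers of sizes $2^k$ and $1$. Those of Proposition A.3 have covers of sizes $2^M$, $2^k$ and $1$. Each logarithm is at most $du^{-p}$. ∎

### C.2 Proof of Theorem 6.2

Run the first stage and condition on its success. Let $Z$ be the multiset of the remaining $n'+m'$ contexts, playing arbitrary actions in the online rounds.

For a multiset $S$ with empirical law $P_S$, let $\pi_S$ maximize $\inf_{f\in\mathcal V}P_Sf(\cdot,\nu)$ over policies $\nu$ on $S$. This objective is continuous and concave on a compact convex set. Choose the maximizer of least Euclidean norm, so that the choice does not depend on an ordering of $S$. Output
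$$\hat\pi(\cdot|x)=\pi_{Z\cup\{x\}}(\cdot|x).$$

Let $x\sim P$ be fresh, $S=Z\cup\{x\}$ and $N=|S|\asymp n+m$. By exchangeability, and because $f^*\in\mathcal V$,
$$\mathbb EV^{\hat\pi}=\mathbb EP_Sf^*(\cdot,\pi_S)\ge\mathbb E\inf_{f\in\mathcal V}P_Sf(\cdot,\pi_S)\ge\mathbb E\inf_{f\in\mathcal V}P_Sf(\cdot,\pi).$$
Also $V^\pi=\mathbb EP_Sf^*(\cdot,\pi)$. With $\mathcal H=\{(f^*-f)(\cdot,\pi):f\in\mathcal V\}$, this gives
$$\mathbb E\,\mathrm{SubOpt}^\pi(\hat\pi)\le\sup_{h\in\mathcal H}Ph+\mathbb E\sup_{h\in\mathcal H}(P_S-P)h.$$
The first term is bounded by (6). For the second, (5) and Lemma D.2 show that, with probability $1-\delta$, the empirical $L_2$ radius of $\mathcal H$ is at most some $\sigma\le1$ with $\sigma\asymp\bar r_m$.

We use Dudley's bound in its truncated form (see Srebro et al., 2010). For a class of empirical $L_2$ radius at most $\sigma$, with empirical covering numbers $\mathcal N_2(v)$, the Rademacher average is at most $4u+12N^{-1/2}\int_u^\sigma\sqrt{\log\mathcal N_2(v)}\,dv$ for every $u>0$. The integral is read as zero if $u>\sigma$. Symmetrization and Lemma D.1 now give, for $u\ge\delta$,
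$$\mathbb E\sup_{h\in\mathcal H}(P_S-P)h\lesssim u+\sqrt{\Lambda/N}\int_u^\sigma v^{-p/2}\,dv.$$
For $p\le2$, take $u=\delta$ and use $\kappa(n,m)=r_m^{1-p/2}\sqrt{d/(d+n+m)}$. For $p>2$, take $u=(\Lambda/N)^{1/p}$. In both cases the bound is $\widetilde O(\kappa(n,m))$. ∎

### C.3 Proof of Corollary 6.3

By Theorems 6.1 and 6.2, we may replace $\mathfrak R$ by $\Psi$.

Suppose $p<2$ and $\rho<2/(2+p)$, and let $m=\lfloor n^a\rfloor$. Then
$$\Psi(n,0)\gtrsim n^{-1/2},\qquad\Psi(0,m)\gtrsim r_m^{1/\rho}+r_m^2,\qquad\Psi(n,m)\lesssim r_n^{1/\rho}+r_m^2\sqrt{m/n}.$$
The term $r_n^{1/\rho}$ is polynomially smaller than both $n^{-1/2}$ and $r_m^{1/\rho}$. The term $r_m^2\sqrt{m/n}$ is polynomially smaller than both $n^{-1/2}$ and $r_m^2$. This proves the first claim.

Now suppose the condition fails. If $m\ge n$, then $\Psi(n,m)\asymp\Psi(0,m)$. If $m<n$, then either $p\ge2$ and $\kappa(n,0)\asymp\kappa(n,m)$, or $\kappa(n,0)\lesssim r_n^{1/\rho}$. In both cases $\Psi(n,0)\lesssim r_n^{1/\rho}+\kappa(n,m)$. Since $\Psi(0,m)\lesssim r_m$, the smaller of the two is $\lesssim\Psi(n,m)$. ∎

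## Appendix D. Support Lemmas

The arguments here are standard. We use $\delta,\Lambda,\bar r_N$ from Appendix B.2, and write $\|\cdot\|_N$ for the empirical $L_2$ norm. Throughout, $N\le n+m+1$, so $\bar r_N^2\ge\delta$. If $N\ge\Lambda$, then
$$\Lambda\le\Lambda\bar r_N^{-p}\le2N\bar r_N^2. \tag{7}$$

**Lemma D.1 (Nets).** *Fix at most $2(n+m+1)$ contexts and $u\in[\delta,1]$. Every subset of $\mathcal F$ contains a $u$-net of itself, for the distance $\max_{i,a}|f(x_i,a)-g(x_i,a)|$, of log-cardinality at most $\Lambda u^{-p}$.*

*Proof.* Alon et al. (1997) show that on any $N$ points, a $[0,1]$-valued class $\mathcal H$ has a uniform $u$-cover of log-cardinality $O\big((1+\mathrm{fat}_{u/4}(\mathcal H))\log^2(2N/u)\big)$. Apply this at scale $u/2$ to each action and take the product of the covers. Then choose one member of the subset from each ball that meets it. ∎

**Lemma D.2 (Comparing norms).** *Let $\mathcal H$ be $[-1,1]$-valued. Suppose that on every $2N$ points it has a uniform $\bar r_N$-net of log-cardinality at most $\Lambda\bar r_N^{-p}$. Let $\|\cdot\|$ be the population $L_2$ norm. With probability at least $1-\delta$ over $N$ i.i.d. points, every $h\in\mathcal H$ satisfies*
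$$\|h\|\le B(\|h\|_N+\bar r_N),\qquad\|h\|_N\le B(\|h\|+\bar r_N),$$
*where $B$ is an absolute constant.*

*Proof.* The claim is trivial if $N<\Lambda$. Otherwise write $r=\bar r_N$, and draw a second independent sample of size $N$.

If $h$ violates the first inequality, then its norm on the second sample is at least $\|h\|/2$ with probability at least $1/2$, by Chebyshev's inequality and (7). If it violates the second, then that norm is at most $2\|h\|$ with probability at least $1/2$, by Markov's inequality. In either event, the two sample norms, in some order $s_1,s_2$, satisfy $s_1>(B/2)(s_2+r)$.

Take an $r$-net on the combined sample. For large $B$, some net element $g$ then has total sum of squares $S_g\ge(B/2-1)^2Nr^2$, and its two half-sums differ by at least $S_g/2$. Swap each pair of corresponding sample points independently with probability $1/2$. By Hoeffding's inequality, such a difference has probability at most $2e^{-S_g/8}$.

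A union bound and (7) bound the failure probability by $4\exp\{2Nr^2-(B/2-1)^2Nr^2/8\}$. This is at most $\delta$ for large $B$. ∎

**Lemma D.3 (Confidence sets).** *From $N$ i.i.d. triples collected by an unknown policy $\nu$, one can construct $\mathcal C\subseteq\mathcal F$ such that, with probability at least $1-2\delta$, we have $f^*\in\mathcal C$ and $\sup_{f\in\mathcal C}\|f-f^*\|_\nu\lesssim\bar r_N$.*

*Proof.* If $N<\Lambda$, take $\mathcal C=\mathcal F$. Otherwise let $r=\bar r_N$. Let $\hat f$ be a least-squares fit over an $r$-net on the observed contexts, and let $g_0$ be a net element within $r$ of $f^*$.

Condition on the contexts and actions, and let $\xi_i$ be the reward noise. By Hoeffding's inequality, a union bound and (7), with probability $1-\delta$ every net element $g$ satisfies
$$\frac1N\sum_i\xi_i(g-g_0)(x_i,a_i)\le\sqrt2\,r\,\|g-g_0\|_N.$$
Comparing the losses of $\hat f$ and $g_0$ shows that $t=\|\hat f-f^*\|_N$ satisfies $t^2\le r^2+2\sqrt2\,r(t+r)$. Hence $t\le4r$. Take $\mathcal C=\{f\in\mathcal F:\|f-\hat f\|_N\le4r\}$, and apply Lemma D.2 to $\mathcal F-f^*$. ∎

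**Lemma D.4 (Coset codes).** *Let $\alpha=1/40$, $M\ge1$ and $1\le k\le\lceil\alpha M\rceil$. There are matrices $G_1\in\mathbb F_2^{M\times k}$ and $G_2\in\mathbb F_2^{M\times l}$ with two properties:*

1. *$G_1\theta+G_2\zeta$ has Hamming weight at least $\alpha M$ whenever $\theta\ne0$.*
2. *Every set of fewer than $\alpha M$ rows of $G_2$ is linearly independent.*

*Proof.* If $M\le40$, then $k=1$. Take $G_1$ to be the all-ones column and $G_2=0$.

Otherwise take $l=\lfloor M/2\rfloor$ and draw both matrices uniformly. There are at most $2^{0.17M}$ vectors of weight below $\alpha M$, and $k\le0.05M$. By union bounds, the first property fails with probability at most $2^{k+l+0.17M-M}$, and the second with probability at most $2^{0.17M-l}$. The sum is less than one. ∎
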